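# LOCAL CONVERGENCE OF THE MULTI-SECANT METHOD: WEAKER STARTING CONDITIONS, AND A SHARP RATE FOR $p\ge2$ PROCESSORS AND $n\ge p+3$ UNKNOWNS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The multi-secant method of Coleman and Li [3] is a parallel quasi-Newton method for the system

$$F(x)=0, \tag{1}$$

in $n$ equations and $n$ unknowns, with Jacobian $J(x)$. The indices $1,\dots,n$ are divided into nonempty blocks $I(0),\dots,I(p-1)$. Processor $j$ holds the columns $I(j)$ of the approximate Jacobian $B$. In [3] the partition is cyclic, so block sizes differ by at most one; we allow any partition.

Given a step $s$, let $d^j$ agree with $s$ on $I(j)$ and vanish elsewhere. Adding the $d^j$ one at a time, in a fixed order, gives a path from $x$ to $x+s$. Let $y^j$ be the increment of $F$ along the leg $d^j$. The update is

$$B^+=B+\sum_{j:\,d^j\ne0}\frac{(y^j-Bd^j)\,d^{jT}}{d^{jT}d^j}. \tag{2}$$

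Figure 1 summarizes the iteration. For $p=1$ it is Broyden's method.

> For $k=0,1,\dots$
>
> 1. Compute $s_k=-B_k^{-1}F(x_k)$ and $x_{k+1}=x_k+s_k$.
> 2. Evaluate $F$ concurrently at the ends of the $p$ legs.
> 3. Obtain $B_{k+1}$ from (2).

FIG. 1. *The multi-secant iteration*

Coleman and Li assume that $J$ is Lipschitz continuous and is nonsingular at a root $x^*$. They prove q-superlinear convergence when $x_0$ and $B_0$ are sufficiently close to $x^*$ and $J(x^*)$. We strengthen this theorem under slightly weaker assumptions on $F$. Write

$$e_k=\|x_k-x^*\|,\qquad E_k=J(x^*)^{-1}B_k-I.$$

- Closeness of $B_0$ is replaced by a blockwise condition. It holds whenever $\|E_0\|_2<1$, and for $p\ge2$ it allows certain arbitrarily large errors. For $x_0$ in an explicit ball we obtain $e_k\le e^{O(\sqrt k)}(A/\sqrt k)^ke_0$, where $A=\|E_0\|_F+O(e_0)$ (Theorem 2).
- Every well-defined run that eventually stays in a fixed ball about $x^*$ converges q-superlinearly, whatever $B_0$ is (Theorem 3).
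- Take the cyclic partition with $p\ge2$ and $n\ge p+3$, and let $0<\sigma<1$. For every $F$ satisfying the assumptions, the worst value of $e_k/e_0$ over $\|E_0\|_F\le\sigma$, in the limit $x_0\to x^*$, is $((1+o(1))\sigma/\sqrt k)^k$. Thus both the exponent and the constant in our rate are sharp in fixed dimension (Theorem 6).
- For the cyclic partition with $p\ge4$ and $n\ge p+4$, the exponent cannot be improved even for individual runs on linear systems (Theorem 7).

**2. Local and Superlinear Convergence.** The closest explicit rates concern $p=1$. Broyden [1] obtained a bound of the form $(C/\sqrt k)^k$ for linear systems. For nonlinear systems, Lin, Ye and Zhang [7] bound the relative decrease of $\|J(x^*)^{-1}F(x_k)\|$ by

$$\left(6\,(\|E_0\|_F+\sqrt{\gamma e_0})/\sqrt k\right)^k,\qquad\text{provided }\ \|E_0\|_F+32\gamma e_0\le\tfrac13,$$

where $\gamma$ is a scaled Lipschitz constant. Like these authors, we combine a Frobenius norm estimate with the inequality of arithmetic and geometric means. Faster rates hold for greedy, random and block updates [9, 12], but those methods require products with the Jacobian. Arbitrary initial matrices are treated in [6, 10] for safeguarded versions of Broyden's method. Here the iteration is not modified.

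Notation: $\|\cdot\|$ is the Euclidean or spectral norm. The subscript $I(j)$ means that all components of a vector, or columns of a matrix, outside $I(j)$ are set to zero.

**Assumptions:** $F$ is differentiable on an open convex set $D$ containing a root $x^*$, and $J(x^*)$ is nonsingular. There are constants $\gamma_j>0$ with

$$\|(J(x^*)^{-1}J(x)-I)_{I(j)}\|\le\gamma_j\|x-x^*\|,\qquad x\in D. \tag{3}$$

Put $\gamma^2=\sum_j\gamma_j^2$. The Lipschitz condition of [3] implies (3).

A run is *well-defined* if every $B_k$ is nonsingular and every evaluation point lies in $D$. The method is invariant under translation and under left multiplication of $F$ and $B_0$ by a nonsingular matrix. In all proofs we therefore take $x^*=0$ and $J(x^*)=I$.

Let $P_k=\sum_{d^j\ne0}d^jd^{jT}/\|d^j\|^2$ be the orthogonal projector determined by $s_k$. Define

$$\rho_k=\|E_kP_k\|_F,\qquad a_k=\rho_k+\tfrac12\gamma e_k,\qquad q_k=e_{k+1}/e_k,\qquad S_K^2=\sum_{k=0}^Ke_k^2,$$

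with $q_k=0$ if $e_k=0$. We begin with a version of the bounded deterioration estimate of [2, 3].

**LEMMA 1.** *Under the assumptions, a well-defined step satisfies*

$$E_{k+1}=E_k(I-P_k)+N_k,\qquad N_k=N_kP_k,\qquad \|N_k\|_F^2\le\gamma^2(e_k^2+e_{k+1}^2). \tag{4}$$

*If steps $0,\dots,K-1$ are well-defined and $B_K$ is nonsingular, then*

$$\sum_{k=0}^K\rho_k^2\le\|E_0\|_F^2+2\gamma^2S_K^2, \tag{5}$$

$$e_{k+1}\le\rho_k\|s_k\|+\tfrac12\gamma e_k^2\le a_k(e_k+e_{k+1}),\qquad k\le K. \tag{6}$$

*Proof.* By (2), the identities in (4) hold with $N_k=\sum_{d^j\neq0}(y^j-d^j)d^{jT}/\|d^j\|^2$. Each coordinate of a point on the path lies between the corresponding coordinates of $x_k$ and $x_{k+1}$. The point therefore has squared norm at most $e_k^2+e_{k+1}^2$. The mean value inequality and (3) give the bound on $N_k$.

By orthogonality,

$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\rho_k^2+\|N_k\|_F^2.$$

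Summing over $k<K$ and using $\rho_K\le\|E_K\|_F$ gives (5).

Finally, (3) implies $\|J(x)-I\|\le\gamma\|x\|$, so $\|F(x)-x\|\le\frac12\gamma\|x\|^2$. Since $x_{k+1}=-E_kP_ks_k-(F(x_k)-x_k)$, we obtain (6). ∎

Call $B_0$ *admissible* if

$$\text{for every }x\ne0\text{ there is a }j\text{ with }\ \|(E_0x)_{I(j)}\|<\|x_{I(j)}\|. \tag{7}$$

Let $\mathcal Q$ be the compact set of matrices $Q$ with $\|Q\|\le1$ that are block diagonal with respect to the partition. A vector $x\ne0$ violates (7) exactly when $x=-QE_0x$ for some $Q\in\mathcal Q$. Since $\det(I+QE_0)=\det(I+E_0Q)$, admissibility means that $I+E_0Q$ is nonsingular throughout $\mathcal Q$. In other words, the real version of Doyle's structured singular value [4] of $E_0$ is less than one. For admissible $B_0$, put

$$\beta=\max_{Q\in\mathcal Q}\|(I+E_0Q)^{-1}\|\ge1.$$

If $\|E_0\|<1$, then $B_0$ is admissible and $\beta\le1/(1-\|E_0\|)$. It is also admissible if $E_0$ is block triangular with diagonal blocks of norm less than one, however large the other blocks are. Refining the partition shrinks $\mathcal Q$, and so preserves admissibility.

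**THEOREM 2.** *Let $F$ satisfy the assumptions and let $B_0$ be admissible. Put*

$$\Lambda=\exp\left(\tfrac12(2\beta\|E_0\|_F+1)^2\right),\qquad A=\|E_0\|_F+2\gamma\Lambda e_0.$$

*Suppose that $4\beta\gamma\Lambda e_0\le1$ and that $D$ contains the closed ball of radius $\Lambda e_0$ about $x^*$. Then the run is well-defined and $\sum_kq_k^2<\infty$, so it converges q-superlinearly to $x^*$. For $k\ge1$,*

$$e_k\le\min\left\{(2\beta)^k,\ e^{2\beta A\sqrt k}\right\}\left(\frac{A}{\sqrt k}\right)^ke_0. \tag{8}$$

*Proof.* Suppose that steps $0,\dots,K-1$ are well-defined and that $S_K\le\Lambda e_0$. This holds for $K=0$.

For $k\le K$ write $E_k=E_0Q_k+H_k$, where $Q_k=(I-P_0)\cdots(I-P_{k-1})\in\mathcal Q$. By (4), $H_0=0$ and $H_{k+1}=H_k(I-P_k)+N_k$. Hence

$$\|H_k\|_F^2\le\sum_{i<k}\|N_i\|_F^2\le2\gamma^2S_K^2\le\frac1{8\beta^2}.$$

Thus $B_k$ is nonsingular and $\|B_k^{-1}\|\le\beta/(1-\sqrt2/4)$. Also $\|F(x_k)\|\le\frac98e_k$, so $\|s_k\|\le2\beta e_k$. Lemma 1 now gives

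$$q_k\le2\beta a_k\quad(k\le K),\qquad \Big(\sum_{k\le K}a_k^2\Big)^{1/2}\le\|E_0\|_F+(\sqrt2+\tfrac12)\gamma S_K\le A. \tag{9}$$

By the inequality of the means, $\prod_{i<k}a_i\le(A/\sqrt k)^k$. Therefore $e_k\le(2\beta A/\sqrt k)^ke_0$ for $1\le k\le K+1$. Since $k^k\ge k!$ and $2\beta A\le2\beta\|E_0\|_F+1$,

$$S_{K+1}^2\le e_0^2\sum_{k\ge0}\frac{(2\beta A)^{2k}}{k!}\le\Lambda^2e_0^2.$$

The evaluation points of step $K$ have norm at most $S_{K+1}$, so they lie in $D$. This completes the induction, and (9) holds for all $K$.

For the other bound in (8), combine (6) and (9):

$$q_i\le a_i(1+q_i)\le a_ie^{2\beta a_i}.$$

Multiply over $i<k$ and use $\sum_{i<k}a_i\le A\sqrt k$. ∎

The starting condition of [7] gives $\beta\le3/2$, $\Lambda\le e^2$ and $\gamma e_0\le1/96$, so it implies ours. The next theorem shows that an assumption on $B_0$ is needed only to keep the run well-defined and near the root.

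**THEOREM 3.** *Let $F$ satisfy the assumptions. Consider a well-defined run, from any $x_0$ and $B_0$, with $e_k\le3/(10\gamma)$ for all large $k$. Then $\sum_kq_k^2<\infty$, and the run converges q-superlinearly to $x^*$.*

*Proof.* Put $R=3/(10\gamma)$. After discarding finitely many steps, we have $e_k\le R$ for all $k$. By (6), $e_{k+1}\le2R\rho_k+\frac12\gamma Re_k$. Taking $\ell^2$ norms and using (5),

$$S_K\le e_0+2R\|E_0\|_F+(2\sqrt2+\tfrac12)\gamma R\,S_K.$$

The coefficient of $S_K$ on the right is less than one, so $S_K$ is bounded. By (5), $\sum a_k^2<\infty$. By (6), $q_k\le2a_k$ for all large $k$. ∎

**3. Sharpness of the Rate.** For $p=1$ the bound (8) is far from sharp when $k$ is large compared with $n$. Gay [5] proved that Broyden's method solves linear systems in at most $2n$ steps and is locally $2n$-step quadratically convergent. We show that the multi-secant method behaves differently. Slow quasi-Newton runs have been constructed before, for example BFGS runs of q-order one [8], by fitting a nonlinear function to a chosen sequence. Our runs are instead obtained on a linear system, by perturbing periodic orbits of simpler recurrences.

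For $F(x)=x$ the iteration reads

$$x_{k+1}=-E_ks_k,\qquad s_k=x_{k+1}-x_k,\qquad E_{k+1}=E_k(I-P_k).$$

Suppose that the part of a step in one block is a nonzero multiple of $(1,t)$; we call the vector $t$ its *slope*. Let $V=[-Ct_-,\ C]$ be a matrix of rows supported on that block, where $t_-$ is the preceding slope. Put $o=C(t-t_-)$, the image of $(1,t)$ under $V$. Right multiplication by $I-P_k$ turns $V$ into $V^+=[-C^+t,\ C^+]$, where

$$C^+=C-\frac{o\,t^T}{1+\|t\|^2},\qquad V^+V^{+T}=VV^T-\frac{o\,o^T}{1+\|t\|^2}. \tag{10}$$

The next lemma lets us work with directions only.

**LEMMA 4.** *Let $U$ be a matrix with $n$ rows and let $\|E_0\|<1$. Suppose that vectors $\omega_k,\Omega_k$ and scalars $0<|f_k|<1$ satisfy*

$$E_{k+1}=E_k(I-P_k),\qquad E_kU\omega_k=f_kU\Omega_{k+1}\qquad(k\ge0),$$

*where $P_k$ is the projector determined by $U\omega_k$. Suppose also that*

$$\omega_k=\Omega_k+f_k(\Omega_k-\Omega_{k+1})\qquad(k\ge1). \tag{11}$$

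*Put $X_1=1$ and $X_{k+1}=X_kf_k/(1+f_k)$. Then $x_k=X_kU\Omega_k$ and $B_k=I+E_k$, $k\ge1$, form a run for $F(x)=x$. The range of $k$ may be finite or infinite.*

*Proof.* Set $s_k=-X_kU\omega_k/(1+f_k)$. Then $x_{k+1}=-E_ks_k$, and (11) gives $s_k=x_{k+1}-x_k$. Hence $B_ks_k=-x_k$. Each $B_k$ is nonsingular because $\|E_k\|\le\|E_0\|$. ∎

To solve (11) we use a standard shadowing argument; see [11]. Consider a periodic orbit $\xi^*$ of a recurrence $\xi_{k+1}=\Phi(\xi_k,\xi_{k-1})$, with $\Phi$ smooth near the orbit. Call the orbit *hyperbolic* if the monodromy matrix of the linearized recurrence has no eigenvalue of modulus one. Equivalently, the linearized recurrence has no nonzero bounded solution on $\mathbb Z$. The *$\delta$-box* is the set of sequences $(\xi_k)_{k=-1}^K$ with $\|\xi_k-\xi_k^*\|_\infty\le\delta$ for all $k$.

**LEMMA 5.** *For a hyperbolic periodic orbit there are $M,\delta_0>0$, independent of $K$, with the following property. Let $\delta\le\delta_0$, and let $r_1,\dots,r_K$ be continuous on the $\delta$-box with $\|r_k\|_\infty\le\delta/M$. Then the box contains a solution of*

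$$\xi_k=\Phi(\xi_{k-1},\xi_{k-2})+r_k(\xi),\qquad1\le k\le K.$$

*The same holds for $K=\infty$ if each $r_k$ depends only on $\xi_{-1},\dots,\xi_k$.*

*Proof.* The linearized recurrence with bounded forcing on $\mathbb Z$ has a bounded linear solution operator $T$. To obtain it, sum forward on the stable subspace of the monodromy matrix and backward on the unstable subspace.

For $\xi=\xi^*+u$ in the box, take as forcing $r_k(\xi)$ plus the first-order Taylor remainder of $\Phi$ for $1\le k\le K$, and zero for other $k$. Its image under $T$ has norm at most $\|T\|(\delta/M+O(\delta^2))$. This is at most $\delta$ if $M=2\|T\|$ and $\delta_0$ is small. Brouwer's theorem gives a fixed point, which solves the equations. The case $K=\infty$ follows by a diagonal subsequence argument. ∎

For $0<\sigma<1$, define the worst-case local error reduction

$$W_k(\sigma)=\limsup_{x_0\to x^*}\ \sup_{\|E_0\|_F\le\sigma}\frac{e_k}{e_0}.$$

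**THEOREM 6.** *Suppose that the partition has either two blocks of sizes at least three and two, or three blocks of size at least two. For the cyclic partition this means $p\ge2$ and $n\ge p+3$. Then, for every $F$ satisfying the assumptions and every $0<\sigma<1$,*

$$\lim_{k\to\infty}\sqrt k\;W_k(\sigma)^{1/k}=\sigma.$$

*Proof.* Theorem 2 gives $W_k(\sigma)\le e^{2\sigma\sqrt k/(1-\sigma)}(\sigma/\sqrt k)^k$, which is the upper bound.

For the lower bound, fix $0<\alpha<\sigma$ and $0<\theta<1$. For large $K$ we construct $K$ consecutive steps, each with error ratio $(1+o(1))\theta\alpha/\sqrt K$. The idea is that one rank-one term carries almost all of the Jacobian error and loses it at a uniform rate. Two small terms keep the step direction oscillating. We write $\Delta v_k=v_k-v_{k-1}$ for any sequence.

*Step 1: a periodic orbit.* Consider

$$\zeta_{k+1}=\frac{\Delta\zeta_k}{\Delta\psi_k},\qquad \psi_{k+1}=\zeta_{k-1}\frac{\Delta\zeta_k}{\Delta\psi_k}. \tag{12}$$

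Put $\eta=1/\sqrt2$ and

$$\zeta_0^*=\sqrt{1-\eta},\qquad\zeta_1^*=\sqrt{1+\eta},\qquad\zeta_{k+2}^*=-\zeta_k^*,\qquad\psi_k^*=-(\zeta_k^*)^2.$$

Then $\zeta_{k-1}^*(\zeta_{k-1}^*+\zeta_k^*)=1$ for all $k$, so this is an orbit of (12) of period four. It satisfies $|\Delta\psi_k^*|=\sqrt2$.

Let $u_k,v_k$ be the relative variations of $\zeta_k,\psi_k$, and put $\eta_k=(-1)^{k+1}\eta$. The linearized equations are

$$u_{k+1}=(1+\eta_k)u_k-\eta_ku_{k-1}-(\tfrac12+\eta_k)v_k-(\tfrac12-\eta_k)v_{k-1},\qquad v_{k+1}=u_{k+1}+u_{k-1}.$$

Eliminating $v$ gives

$$u_{k+1}=\tfrac12u_k-\tfrac12u_{k-1}-(\tfrac12+\eta_k)u_{k-2}-(\tfrac12-\eta_k)u_{k-3}.$$

The coefficients have period two. If hyperbolicity failed, there would be a nonzero complex solution with $u_{k+2}=\mu u_k$ and $|\mu|=1$. The equations for $k=1,2$ would read

$$(\mu^2+\tfrac\mu2+\tfrac12-\eta)u_{-2}=(\tfrac\mu2-\tfrac12-\eta)u_{-1},$$

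$$(\mu^2+\tfrac\mu2+\tfrac12+\eta)u_{-1}=\mu(\tfrac\mu2-\tfrac12+\eta)u_{-2}.$$

They force $\chi(\mu)=4\mu^4+3\mu^3+7\mu^2+3\mu-1$ to vanish. On the unit circle, $\operatorname{Im}(\chi(\mu)/\mu^2)=5\operatorname{Im}\mu^2$, so $\mu\in\{\pm1,\pm i\}$. But $\chi(1)=16$, $\chi(-1)=4$ and $\chi(\pm i)=-4$. The orbit is therefore hyperbolic.

*Step 2: the matrices.* Suppose first that there are blocks of sizes at least three and two. We use three coordinates of the first and two of the second. All vectors and error matrices vanish on the other coordinates. Put

$$h=K^{-1/16},\qquad\tau=h^3,\qquad\kappa=h^8=K^{-1/2},\qquad\varepsilon=h^{10},\qquad g=\theta\alpha\kappa/\sqrt2,$$

$$U(X,Y,Z)=\big(X,\ \kappa Y,\ \varepsilon Z\ \big|\ h(X+\tau Z),\ h\varepsilon Z\big).$$

Fix $0<\delta_1\le\min(\delta_0,\frac14)$ with $\theta_1=\theta(1+\sqrt2\delta_1)<1$. Let $(\zeta_k,\psi_k)_{k=-1}^K$ be any point of the $\delta_1$-box. Implied constants below depend only on $\alpha,\theta,\delta_1$.

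We define matrices and scalars

$$C_k=\begin{pmatrix}c_k&c_k^{12}\\ c_k^{21}&c_k^{22}\end{pmatrix},\qquad c_k',$$

starting from $C_{-1}=C_0=\operatorname{diag}(\alpha,g/\varepsilon)$ and $c_0'=g/\varepsilon$. Given $C_k$, set

$$b_k=\frac g{\kappa c_k},\qquad m_k=\frac{c_k^{21}}{c_k},\qquad y_k=b_k\psi_k+\frac{m_k}\tau,\qquad z_k=\sqrt{b_k}\,\zeta_k,$$

and $\omega_k=(1,y_k,z_k)$. The two slopes of $U\omega_k$ are

$$t_k=(\kappa y_k,\varepsilon z_k),\qquad t_k'=\frac{\varepsilon z_k}{1+\tau z_k}.$$

For $k\ge0$, obtain $C_{k+1}$ from (10) with slopes $t_{k-1},t_k$, and $c_{k+1}'$ from (10) with slopes $t_{k-1}',t_k'$.

Let $V_k^1,V_k^2$ be the rows of $[-C_kt_{k-1},\ C_k]$, placed on the first block. Let $V_k^3=h^{-1}c_k'(-t_{k-1}',1)$, placed on the second. Define

$$E_ks=U\big(V_k^1s,\ (V_k^2s-V_k^3s)/\tau,\ V_k^3s\big).$$

By (10), $E_{k+1}=E_k(I-P_k)$. The values of the three rows on $U\omega_k$ are

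$$f_k=c_k\kappa\Delta y_k+c_k^{12}\varepsilon\Delta z_k,\qquad \tilde f_k=c_k^{21}\kappa\Delta y_k+c_k^{22}\varepsilon\Delta z_k,\qquad f_k'=\frac{c_k'\varepsilon\Delta z_k}{1+\tau z_{k-1}}. \tag{13}$$

*Step 3: uniform estimates.* Put $c_*=\frac12\alpha\sqrt{1-\theta_1^2}$. We claim that, for large $K$ and $0\le k\le K$,

$$c_*\le c_k\le1,\qquad c_k^{12}=O(h^2),\qquad c_k^{21}=O(1),\qquad c_k^{22},\,c_k'=g/\varepsilon+O(h^2). \tag{14}$$

Note that $g/\varepsilon$ is a constant multiple of $h^{-2}$. Assume inductively that the weaker bounds

$$c_*\le c_i\le1,\qquad|c_i^{12}|\le1,\qquad|c_i^{21}|\le h^{-1},\qquad|c_i^{22}|,\,|c_i'|\le2g/\varepsilon$$

hold for $i\le k$. Then $\kappa y_i=O(h^4)$, while $\varepsilon z_i$ and $t_i'$ are $O(h^{10})$. Hence $f_i=O(h^4)$ and $\tilde f_i=O(h^3)$. By (10), one step changes $c_i$ and $b_i$ by $O(h^8)$, and changes $c_i^{21}$ and $m_i$ by $O(h^7)$. Consequently

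$$\Delta y_i=b_i\Delta\psi_i+O(h^4),\qquad\Delta z_i=\sqrt{b_i}\,\Delta\zeta_i+O(h^8).$$

Substitution in (13) gives

$$f_i=g(\Delta\psi_i+O(h^2)),\qquad\tilde f_i=O\big(\kappa(1+|c_i^{21}|)\big),\qquad f_i'=O(\kappa). \tag{15}$$

Let $k<K$. Each step changes $c_i^{12}$ and $c_i'$ by $O(\kappa\varepsilon)$, and $K\kappa\varepsilon=h^2$. This proves their estimates in (14) at index $k+1$.

At indices up to $k+1$, the Gram matrix of the first two rows is $CC^T+O(h^6)$. Sum the second identity in (10). The $(1,1)$ entry gives

$$c_{k+1}^2=\alpha^2-\sum_{i=0}^k\frac{f_i^2}{1+\|t_i\|^2}+O(h^4).$$

By (15), the sum is at most $\theta_1^2\alpha^2+O(h^2)$. Since $c_{k+1}=c_k+O(h^8)$ is positive, it lies in $[c_*,1]$.

In the $(1,2)$ entry we have $c_{k+1}^{12}c_{k+1}^{22}=O(1)$, so (15) gives

$$|c_{k+1}^{21}|=O\Big(1+\frac1K\sum_{i=0}^k|c_i^{21}|\Big).$$

The same inequality holds at all earlier indices. The discrete Gronwall inequality yields $c_i^{21}=O(1)$ for $i\le k+1$. Thus $\tilde f_i=O(\kappa)$ for $i\le k$, and the total change of $c^{22}$ is also $O(h^2)$. This proves (14), which implies the weaker bounds for small $h$ and closes the induction.

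*Step 4: an exact run.* By (15), $0<|f_k|<1$. We have $E_kU\omega_k=f_kU\Omega_{k+1}$, where

$$\Omega_{k+1}=(1,Y_{k+1},Z_{k+1}),\qquad Y_{k+1}=\frac{\tilde f_k-f_k'}{\tau f_k},\qquad Z_{k+1}=\frac{f_k'}{f_k}.$$

By (13) and (14),

$$\tilde f_k=m_kf_k+(c_k^{22}-m_kc_k^{12})\varepsilon\Delta z_k=m_kf_k+(1+O(h^4))(1+\tau z_{k-1})f_k'.$$

Therefore

$$Z_{k+1}=\sqrt{b_k}\,\frac{\Delta\zeta_k}{\Delta\psi_k}+O(h^2),\qquad Y_{k+1}=\frac{m_k}\tau+z_{k-1}Z_{k+1}+O(h).$$

In particular, $f_k(\Omega_k-\Omega_{k+1})=O(h^5)$.

The first component of (11) holds identically. Divide the third by $\sqrt{b_k}$. Subtract $m_k/\tau$ from the second and divide it by $b_k$. Since $\Delta b_k=O(h^8)$ and $\Delta m_k/\tau=O(h^4)$, equations (11) for $1\le k\le K$ become

$$\zeta_k=\frac{\Delta\zeta_{k-1}}{\Delta\psi_{k-1}}+O(h),\qquad\psi_k=\zeta_{k-2}\frac{\Delta\zeta_{k-1}}{\Delta\psi_{k-1}}+O(h).$$

The remainders are continuous and uniformly $O(h)$ on the $\delta_1$-box. Lemma 5 gives a solution in a box with $\delta=O(h)$. For this solution, (15) shows that $|f_k|=\theta\alpha\kappa(1+O(h))$.

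The matrix $E_0$ is a sum of three rank-one terms. Their columns $U(1,0,0)$, $U(0,1/\tau,0)$ and $U(0,-1/\tau,1)$ have norms $1+O(h)$, $O(h^5)$ and $O(h^4)$. Their rows have norms $\alpha+O(h)$, $O(h^{-2})$ and $O(h^{-3})$. Hence, for large $K$,

$$\|E_1\|_F\le\|E_0\|_F\le\alpha+O(h)<\sigma.$$

Since $\|U\Omega_k\|=1+O(h)$, Lemma 4 gives a run from $(x_1,I+E_1)$ with

$$\frac{\|x_{k+1}\|}{\|x_k\|}=(1+O(h))\frac{\theta\alpha}{\sqrt K},\qquad1\le k\le K. \tag{16}$$

*Step 5: three blocks of size at least two.* In this case use

$$U(X,Y,Z)=\big(X,\ \kappa Y\ \big|\ hX,\ h\varepsilon Z\ \big|\ h(X+\tau Z),\ h\varepsilon Z\big).$$

Place $V_k^1=c_k(-\kappa y_{k-1},1)$ on the first block and $V_k^2=h^{-1}c_k^{22}(-\varepsilon z_{k-1},1)$ on the second. Place $V_k^3$ on the third. Update each coefficient by the scalar form of (10).

Now (13) holds with $c_k^{12}=c_k^{21}=m_k=0$. Steps 3 and 4 apply with the off-diagonal estimates omitted. The second row has norm $O(h^{-3})$, so its rank-one term is $O(h^2)$. We again obtain (16).

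*Step 6: nonlinear $F$.* Fix $K$, start the method for $F$ from $(\lambda x_1,I+E_1)$, and let $\lambda\downarrow0$. The run is well-defined for small $\lambda$ by Theorem 2, and $F(\lambda x)/\lambda\to x$ locally uniformly.

By induction over the $K$ steps, the iterates divided by $\lambda$ and the matrices converge to those of the linear run. Indeed, on the blocks used above the limiting $d^j$ are nonzero, so their projectors converge. On the other blocks the error columns start at zero and remain $O(\lambda)$ by (4).

Thus (16) gives $\liminf_K\sqrt K\,W_K(\sigma)^{1/K}\ge\theta\alpha$. Let $\theta\uparrow1$ and $\alpha\uparrow\sigma$. ∎

For these partitions, $W_k(\sigma)>0$ for all large $k$. Hence, for every $m$, no uniform estimate $e_{k+m}\le Ce_k^2$ holds on a neighbourhood of $(x^*,J(x^*))$, in contrast with Gay's theorem.

The starting data in Theorem 6 depend on the number of steps. They must, because $\sum q_k^2<\infty$ implies $\sqrt k\,e_k^{1/k}\to0$ for each run. With four blocks of size at least two, however, a single run can have an exponent arbitrarily close to $1/2$.

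**THEOREM 7.** *Suppose that four blocks have size at least two, and that $F$ is affine with nonsingular Jacobian. For every $b>1/2$ and $0<\sigma<1$ there is a nonterminating run with $\|E_0\|_F\le\sigma$ and $q_k\ge k^{-b}$ for all large $k$.*

*Proof.* Consider the recurrence

$$y_{k+1}=-\frac{(1-y_k)\,\Delta\big(\psi/(1-y)\big)_k}{6(1+y_k)\,\Delta\big(\psi/(1+y)\big)_k},\qquad \zeta_{k+1}=\psi_{k+1}=R_k:=\frac{\Delta\big(\zeta/(1+y)\big)_k}{\Delta\big(\psi/(1+y)\big)_k}. \tag{17}$$

For $\zeta=\psi=1$ it reduces to $y_{k+1}=(1+y_{k-1})/(6(1-y_{k-1}))$. This map has fixed points $1/3$ and $1/2$, with derivatives $3/4$ and $4/3$. So (17) has an orbit on which $\zeta=\psi=1$ and $y$ alternates between $1/3$ and $1/2$.

In a two-sided solution of the linearized recurrence, the variations of $\zeta$ and $\psi$ coincide. The variation of $R_k$ then vanishes, so both are zero. If the solution is bounded, the multipliers $3/4$ and $4/3$ force the variation of $y$ to vanish too. The orbit is therefore hyperbolic. Fix a box about it, with $K=\infty$, on which the differences in (17) stay away from zero.

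Choose $\nu$ with $1/(2b)<\nu<1$. Put $L=\sqrt{2-\nu}$ and $\alpha=\sigma/8$, and define

$$U(X,Y,Z,W)=(X+Y,\ W\mid X-Y,\ W\mid X+Y,\ Z\mid X+Y,\ LZ).$$

For $\omega_k=(1,y_k,z_k,w_k)$, the slopes are

$$t_{1,k}=\frac{w_k}{1+y_k},\qquad t_{2,k}=\frac{w_k}{1-y_k},\qquad t_{3,k}=\frac{z_k}{1+y_k},\qquad t_{4,k}=Lt_{3,k}.$$

Place the row $V_k^j=c_{j,k}(-t_{j,k-1},1)$ on the $j$th block and update it by (10). Set $E_ks=U(V_k^1s,\dots,V_k^4s)$ and $\ell_{j,k}=\|V_k^j\|$. For a small $h>0$, take the initial row norms to be

$$\alpha,\qquad\alpha/6,\qquad\alpha h^2,\qquad\alpha h^3/L,$$

with $c_{2,0}$ negative and the other coefficients positive. The columns of $U$ have norm at most two, so $\|E_0\|_F\le\sigma$.

Given a sequence $(y_k,\zeta_k,\psi_k)$ in the box, define recursively

$$\bar w_k=\frac{\ell_{3,k}}\alpha,\qquad\bar z_k=\frac{\ell_{3,k}^2}{L\alpha\ell_{4,k}},\qquad w_k=\bar w_k\psi_k,\qquad z_k=\bar z_k\zeta_k.$$

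At index $-1$ use the scales $\bar w_0=h^2$ and $\bar z_0=h$. Below, $\asymp$ denotes two-sided bounds. All implied constants are independent of $h$, $k$ and the sequence.

As long as $\bar z_k\le h$, all slopes are $O(h)$. A step multiplies a row norm by the cosine of the angle between successive block directions. Hence

$$\log(\ell_{j,k}/\ell_{j,k+1})=(\tfrac12+O(h^2))(\Delta t_{j,k})^2.$$

The scales thus change by factors $1+O(h^2)$ per step. It follows that $|\Delta t_{3,k}|\asymp\bar z_k$ and $|\Delta t_{1,k}|,|\Delta t_{2,k}|\asymp\bar w_k$. Since $2-L^2=\nu$,

$$\log(\bar z_k/\bar z_{k+1})=(\nu+O(h^2))\log(\bar w_k/\bar w_{k+1})\asymp\bar z_k^2.$$

So $\bar z_k$ decreases, and these estimates hold for all $k$. Summing them gives

$$\bar z_k^{-2}\asymp h^{-2}+k,\qquad\bar w_k=h^2(\bar z_k/h)^{1/\nu+O(h^2)}. \tag{18}$$

As $\nu<1$, we get $\sum_k\bar w_k^2=O(h^2)$. The coefficients keep their signs, and up to factors $1+O(h^2)$ they equal $\alpha$, $-\alpha/6$, $\ell_{3,k}$ and $\ell_{4,k}$.

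The value of row $j$ on $U\omega_k$ is $c_{j,k}(1\pm y_k)\Delta t_{j,k}$, with the minus sign only for $j=2$. Let $f_k$ be the first value, so that $|f_k|\asymp\bar w_k$. Dividing the four values by $f_k$ gives $\Omega_{k+1}$. Its second component is the first right-hand side in (17) plus $O(h^2)$. Its last two components are $\bar z_k(R_k+O(h^2))$ and $\bar w_k(R_k+O(h^2))$.

After its last two components are divided by $\bar z_k$ and $\bar w_k$, equation (11) is therefore (17) with continuous remainders $O(h^2)$. The remainder at index $k$ involves only unknowns of index at most $k$. Lemmas 5 and 4 give an infinite run with $q_k\asymp\bar w_k$. By (18), $q_k\ge k^{-b}$ for large $k$ if $h$ is small enough. This remains true when the run is renumbered from zero. ∎

**Note:** The runs in Theorem 7 have r-order one, since $e_k$ is at least a constant times $(k!)^{-b}$. They also show that, for those partitions, the exponent two in $\sum q_k^2<\infty$ cannot be lowered in Theorem 2 or 3. For $p=1$ the conclusion of Theorem 6 fails on linear systems by [5]. For the cyclic partition, we have not determined the worst-case rate when $n\le p+2$, or the best exponent for individual runs outside the range of Theorem 7.

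## REFERENCES

[1] C. G. Broyden, *The convergence of single-rank quasi-Newton methods*, Math. Comp., 24 (1970), pp. 365–382.

[2] C. G. Broyden, J. E. Dennis, and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223–245.

[3] T. F. Coleman and G. Li, *Local convergence of the multi-secant method for the parallel solution of systems of nonlinear equations*, Appl. Math. Lett., 1 (1988), pp. 141–145.

[4] J. Doyle, *Analysis of feedback systems with structured uncertainties*, IEE Proc. D, 129 (1982), pp. 242–250.

[5] D. M. Gay, *Some convergence properties of Broyden's method*, SIAM J. Numer. Anal., 16 (1979), pp. 623–630.

[6] A. Griewank, *The "global" convergence of Broyden-like methods with suitable line search*, J. Austral. Math. Soc. Ser. B, 28 (1986), pp. 75–92.

[7] D. Lin, H. Ye, and Z. Zhang, *Explicit superlinear convergence rates of Broyden's methods in nonlinear equations*, arXiv:2109.01974, 2021.

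[8] B. Liu, C. Li, and Z. Wen, *The minimum Q-order of BFGS with exact line search is one*, arXiv:2609.00596, 2026.

[9] C. Liu, C. Chen, L. Luo, and J. C. S. Lui, *Block Broyden's methods for solving nonlinear equations*, Advances in Neural Information Processing Systems, 36 (2023).

[10] J. J. Moré and J. A. Trangenstein, *On the global convergence of Broyden's method*, Math. Comp., 30 (1976), pp. 523–540.

[11] K. Palmer, *Shadowing in Dynamical Systems: Theory and Applications*, Kluwer, 2000.

[12] H. Ye, D. Lin, and Z. Zhang, *Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations*, arXiv:2110.08572, 2021.
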